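\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbb{E}}
\def\eps{\varepsilon}
\def\ot{\otimes}
\def\ra{\rightarrow}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newsavebox{\algbox}
\newenvironment{mybox}
{\par\medskip\noindent\begin{lrbox}{\algbox}\begin{minipage}{0.97\linewidth}}
{\end{minipage}\end{lrbox}\fbox{\usebox{\algbox}}\par\medskip}

\begin{document}

\title{Estimating operator norms from the existence of covering nets}
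\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the support function $h_{\Sep}(M)$ of the separable states can be estimated in quasipolynomial time whenever covering nets of the size given by Maurey's method exist, even if they are not known. Let $M$ be Hermitian on $\bbC^d\ot\bbC^d$. Suppose that its reduced operators have norm at most $\mu$ and that, for every $\delta>0$, they can be covered by $2^{(\mu/\delta)^2}$ operator-norm balls of radius $\delta$. From the entries of $M$ alone, semidefinite programming then estimates $h_{\Sep}(M)$ to additive error $\eps\mu$ in time $\exp(O(\eps^{-2}\log^3 d))$. A slower randomized algorithm, still quasipolynomial for fixed $\eps$, finds a product state with this error in expectation.

As a consequence, maps from $S_1$ to $S_\infty$ that factor boundedly through $\ell_1$ can be handled without the explicit factorization required by Brand\~ao and Harrow. We also recover the spike in a tensor of order three or four under arbitrary noise of bounded injective norm. For run times $d^{O(k)}$ with $\log d\lesssim k\leq d$, the signal needed matches the best known for Gaussian noise up to logarithmic factors.

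The main tool is a de Finetti theorem whose error is set by a variance instead of an operator norm. It builds on the forging method of Jeronimo, Wu and Xu. The same variance determines the best $\mu$ up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

The norm of a linear map is the radius of the image of the unit ball. If we can list a small set of points that approximates this image, we can estimate the norm by inspecting the list. Brand\~ao and Harrow~\cite{BH15} showed that this simple method matches semidefinite programming (SDP) hierarchies for several operator norms. They also collected other problems on which nets and hierarchies have nearly the same complexity, and hoped for a general explanation.

The size of the smallest net is a property of the map alone. Constructing a net, on the other hand, has required a special presentation of the map. In this paper we ask whether the mere existence of small nets makes a norm easy to estimate. We study three related problems.

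\medskip
\textbf{Optimization over Separable States:} For a Hermitian matrix $M$ on $A\ot B=\bbC^{d_1}\ot\bbC^{d_2}$, let
\[
h_{\Sep}(M):=\max_{\alpha\in\cD_{d_1},\,\beta\in\cD_{d_2}}\tr[M(\alpha\ot\beta)],
\]
where $\cD_n$ is the set of $n\times n$ density matrices. Put $d=\max(d_1,d_2)$. This problem captures proof systems with two unentangled provers, maximum output norms of channels, and injective norms of tensors of order four~\cite{HM13}. Write $\hat M(X):=\tr_A[M(X\ot I)]$ and
\[
\cK(M):=\{\hat M(\alpha):\alpha\in\cD_{d_1}\},\qquad r(M):=\max_{Y\in\cK(M)}\|Y\|.
\]
We call the elements of $\cK(M)$ the reduced operators of $M$. The largest of their eigenvalues is $h_{\Sep}(M)$. Thus $r(M)=\max(h_{\Sep}(M),h_{\Sep}(-M))$, which is the $S_1\ra S_\infty$ norm of $\hat M$ on Hermitian inputs.

Let $N(\delta)$ be the least number of operator-norm balls of radius $\delta$ that cover $\cK(M)$. Maurey's empirical method produces nets with $\log N(\delta)$ proportional to $\delta^{-2}$. We measure how well any net achieves this rate by
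\[
\mu(M):=\min\{\mu\geq r(M):\ \log_2N(\delta)\leq(\mu/\delta)^2\text{ for all }\delta>0\}.
\]

\medskip
\textbf{Maps that Factor through $\ell_1$:} The map $\hat M$ has $S_1\ra\ell_1\ra S_\infty$ factorization norm at most one if
\begin{equation}\label{eq:factor}
M=\sum_iX_i\ot Y_i,\qquad \sum_i|\tr[X_i\alpha]|\leq1\ \text{ for all }\alpha\in\cD_{d_1},\qquad\|Y_i\|\leq1,
\end{equation}
with $X_i,Y_i$ Hermitian. One-way LOCC (1-LOCC) measurements are the case $X_i,Y_i\geq0$. The algorithms of \cite{BH15} take the $X_i$ and $Y_i$ as input, and that paper leaves open how to find them from $M$.

\medskip
\textbf{Spiked Tensors:} Given $\lambda v^{\ot q}+W$, with $v$ a unit vector, we want to find $v$. Usually $W$ is Gaussian~\cite{RM14}. We assume only that its injective norm is bounded. The associated operator then has a very small net at coarse scales, but to write this net down one would have to know $v$.

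\subsection{Summary of Results}

All our results pass through one parameter. With $\Gamma$ the partial transpose on $B$, define
\begin{equation}\label{eq:sigma}
\sigma(M):=\max_{\|x\|=\|y\|=1}\max\big(\|M(x\ot y)\|,\ \|M^\Gamma(x\ot y)\|\big).
\end{equation}
Thus $\sigma(M)^2$ is the largest second moment of $M$ or $M^\Gamma$ in a product state. We refer to it as the variance of $M$.

\medskip
\textbf{Nets are equivalent to small variance:} For every $M$ (Theorem~\ref{thm:nets}),
\[
\Omega\big(\sigma(M)/\sqrt{\log d}\big)\leq\mu(M)\leq O\big(\sigma(M)\log^{3/2}d\big).
\]

\medskip
\textbf{A hierarchy that matches these nets:} For every $M$, an SDP on $k$ copies of $B$ estimates $h_{\Sep}(M)$ to error $O(\sigma(M)\sqrt{\log(d_1)/k})$ (Theorem~\ref{thm:main}). Hence error $\delta\leq\mu(M)$ costs time $\big(2^{(\mu(M)/\delta)^2}\big)^{O(\log^3d)}$. The algorithm is given no net and no decomposition. With a larger polynomial in the exponent, a randomized algorithm also outputs a product state (Theorem~\ref{thm:round}).

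\medskip
\textbf{Applications:}
\begin{enumerate}
\item If a decomposition \eqref{eq:factor} exists, we estimate $h_{\Sep}(M)$ to error $\eps$ in time $\exp(O(\eps^{-2}\log d_1\log d_2))$ without finding it (Corollary~\ref{cor:factor}).
\item For $q\in\{3,4\}$, any $W$ of injective norm at most one, and $\log d\lesssim k\leq d$, we approximately recover $v\in\bbR^d$ in time $d^{O(k)}$ once $\lambda\gtrsim(d\log(d)/k)^{(q-2)/4}$ (Corollary~\ref{cor:spike}).
\end{enumerate}

The errors are additive and the results are bipartite. The hypothesis concerns nets at all scales, and a small net at one constant scale does not suffice. Section~\ref{sec:exponent} gives conditional evidence that the exponent $2$ in $\delta^{-2}$ cannot be increased.

\subsection{Comparison with prior work}

Brand\~ao, Christandl and Yard~\cite{BCY11} proved that the symmetric-extension hierarchy~\cite{DPS04} solves the 1-LOCC case in quasipolynomial time. Recently Bakshi and Rozos~\cite{BR26} extended this to all LOCC measurements, and Jeronimo, Wu and Xu~\cite{JWX26b} to all PPT measurements. The latter result gives error
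\begin{equation}\label{eq:jwx}
O\Big(\max(\|M\|,\|M^\Gamma\|)\sqrt{\log(d_1)/k}\Big)
\end{equation}
at level $k$. For general $0\leq M\leq I$, constant error is achievable in time $\exp(\tilde O(\sqrt d))$~\cite{JWX26a}. Under the exponential time hypothesis, polynomial time is impossible already for 1-LOCC measurements~\cite{NZ23}. Earlier net algorithms~\cite{SW12,BKS14} take time exponential in a rank.

\begin{table}[h!]
\centering
\begin{tabular}{llll}
\toprule
Condition on $M$ & Input & Output & Reference\\
\midrule
1-LOCC & matrix & value & \cite{BCY11}\\
1-LOCC & decomposition & value and state & \cite{BH13,BH15}\\
factors through $\ell_1^{\poly(d)}$ & decomposition & value and state & \cite{BH15}\\
$\|M\|,\|M^\Gamma\|\leq1$ & matrix & value & \cite{JWX26b}\\
$\mu(M)\leq\poly\log d$ & matrix & value and state & this work\\
\bottomrule
\end{tabular}
\caption{Quasipolynomial-time algorithms for $h_{\Sep}$ at constant additive error. By Section~\ref{sec:warmup}, the last condition follows from each of the others.}
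\end{table}

The closest work is \cite{JWX26b}. Since $\sigma(M)\leq\max(\|M\|,\|M^\Gamma\|)$, our error is never worse than \eqref{eq:jwx} beyond a constant. It can be better by a factor of order $\sqrt d$, even for matrices of the form \eqref{eq:factor}.

We take three ideas from that paper: the forging channel, its use in doubling the number of extensions, and the expression of conditional mutual information through quadratic minimization problems. The difficulty in replacing norms by variances is that doubling produces infinitely many states, and the SDP sees only the first. We prove a forging lemma in which every variance is evaluated on an image of the original state under a channel that does not touch $A$. A single matrix inequality then controls all these variances.

Our SDP therefore differs from the symmetric-extension hierarchy. Some change is necessary. If $\Phi$ projects onto a maximally entangled vector, then $M=\sqrt d\,\Phi$ has $\sigma(M)=1$ and $h_{\Sep}(M)=d^{-1/2}$, but its $k$-extendible value is at least $\sqrt d/k$. We do not know whether adding the usual PPT constraints would be enough. Our output is always a lower bound on $h_{\Sep}(M)$, and it yields an upper bound once a bound on $\sigma(M)$ or $\mu(M)$ is known.

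For spiked tensors with Gaussian noise, scaled to injective norm one, the best known algorithms with run time $d^{O(k)}$ need $\lambda\approx(d/k)^{(q-2)/4}$ up to logarithms~\cite{RRS17,WEM19}. Low-degree lower bounds match this~\cite{KWB19}. For arbitrary tensors the best approximation ratio we know of in that time is $(d/k)^{(q-2)/2}$~\cite{BGGLT17}, with improvements for the $2\ra q$ norm~\cite{HT26}. Corollary~\ref{cor:spike} closes this gap for spike recovery when $q\leq4$. It does not give a new approximation ratio for general tensors.

\subsection{Notation}

We assume $d_1,d_2\geq2$ and $M\neq0$, and often drop the argument of $r,\sigma,\mu$. Note that $r\leq\sigma$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Subscripts on states denote marginals, and identity factors are often omitted. A state on $AB^k$ is \emph{symmetric} if it is unchanged by permuting the copies of $B$. Entropies are in nats. Run times omit factors polynomial in the bit length of the input.

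We use three standard facts. First, the chain rule, the bound $I(A:B^m)\leq2\ln d_1$ and concavity give
\begin{equation}\label{eq:chain}
\frac1m\sum_{\ell=0}^{m-1}\sqrt{I(A:B_{\ell+1}|B_1\cdots B_\ell)}\leq\sqrt{2\ln(d_1)/m}.
\end{equation}
Second, for Hermitian $m\times m$ matrices $H_i$ of norm at most $a$ and independent uniform signs $s_i$~\cite{Tro12},
\begin{equation}\label{eq:khin}
\E\Big\|\frac1n\sum_{i=1}^ns_iH_i\Big\|\leq a\sqrt{2\ln(2m)/n}.
\end{equation}
Third, Grothendieck's inequality~\cite{Pis12} says that for real $c_{ij}$ and vectors $\xi_i,\xi'_j$ in the unit ball of a real Hilbert space,
\begin{equation}\label{eq:groth}
\sum_{i,j}c_{ij}\langle\xi_i,\xi'_j\rangle\leq2\max_{s_i,s'_j=\pm1}\sum_{i,j}c_{ij}s_is'_j.
\end{equation}

\section{Warmup: small nets force small variance}\label{sec:warmup}

We first turn the existence of nets into a statement about the matrix $M$.

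\begin{thm}\label{thm:nets}
For every Hermitian $M$:
\begin{enumerate}
\item $\displaystyle\sigma^2\leq2r^2+32\int_0^r\delta\,\min(d,\log_2N(\delta))\,d\delta$. In particular $\sigma^2\leq(18+16\ln d)\mu^2$.
\item $\log N(\delta)=O(\sigma^2\delta^{-2}\log^3d)$ for all $\delta>0$. In particular $\mu=O(\sigma\log^{3/2}d)$.
\end{enumerate}
\end{thm}

The algorithms need only part 1, and we defer part 2 to Appendix~\ref{app:nets}. The idea is that the derivative of $x\mapsto\hat M(xx^\dag)$ places an ellipsoid inside $\cK(M)-\cK(M)$. An ellipsoid with many long axes has no small net.

For unit vectors $x\in A$ and $y\in B$, define the real-linear map
\[
G_{x,y}:x^\perp\ra B,\qquad G_{x,y}(u)=\hat M(xu^\dag+ux^\dag)\,y,
\]
where both spaces are regarded as real Hilbert spaces.

\begin{lem}\label{lem:slice}
$\sigma^2\leq2r^2+\frac12\max_{x,y}\|G_{x,y}\|_2^2$.
\end{lem}

\begin{proof}
Let $e$ run over an orthonormal basis of $A$ that contains $x$. Since $\hat M(xe^\dag)=(e^\dag\ot I)M(x\ot I)$,
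\[
\sum_e\|\hat M(xe^\dag)y\|^2=\|M(x\ot y)\|^2,\qquad\sum_e\|\hat M(ex^\dag)y\|^2=\|M^\Gamma(x\ot\bar y)\|^2.
\]
The second identity uses $(x\ot f)^\dag M(e\ot y)=(x\ot\bar y)^\dag M^\Gamma(e\ot f)$ for standard basis vectors $f$. The term $e=x$ contributes at most $r^2$ to each sum. The vectors $e$ and $ie$ with $e\neq x$ form a real orthonormal basis of $x^\perp$, and the parallelogram law gives
\[
\|G_{x,y}(e)\|^2+\|G_{x,y}(ie)\|^2=2\|\hat M(xe^\dag)y\|^2+2\|\hat M(ex^\dag)y\|^2.
\]
Hence $\|M(x\ot y)\|^2+\|M^\Gamma(x\ot\bar y)\|^2\leq2r^2+\frac12\|G_{x,y}\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}, part 1]
For a unit vector $u\perp x$, the matrix $xu^\dag+ux^\dag$ is the difference of the pure states given by $(x\pm u)/\sqrt2$. By convexity, $\hat M(xu^\dag+ux^\dag)\in\cK(M)-\cK(M)$ for all $u$ in the unit ball of $x^\perp$. The image of that ball under $G_{x,y}$ is therefore covered by $N(\delta)^2$ Euclidean balls of radius $2\delta$.

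Let $j(\delta)$ be the number of singular values of $G_{x,y}$ larger than $4\delta$. Projecting onto the corresponding axes and comparing volumes gives $2^{j(\delta)}\leq N(\delta)^2$. Also $j(\delta)\leq2d$. Thus
\[
\|G_{x,y}\|_2^2=32\int_0^\infty\delta\,j(\delta)\,d\delta\leq64\int_0^\infty\delta\,\min(d,\log_2N(\delta))\,d\delta.
\]
Since $N(\delta)=1$ for $\delta\geq r$, Lemma~\ref{lem:slice} gives the first claim. The second follows from $\int_0^\mu\delta\min(d,\mu^2/\delta^2)\,d\delta=\mu^2(1+\ln d)/2$.
\end{proof}

\subsection{Factorization through $\ell_1$}

For the maps considered in \cite{BH15} no logarithm is lost.

\begin{lem}\label{lem:factor}
If $M$ has a decomposition \eqref{eq:factor}, then $\sigma(M)\leq\sqrt6$.
\end{lem}

\begin{proof}
Clearly $r\leq1$. Write $G_{x,y}(u)=\sum_i\langle f_i,u\rangle Y_iy$, where $\langle f_i,u\rangle=\tr[X_i(xu^\dag+ux^\dag)]$ is a real inner product. By \eqref{eq:factor}, $\|\sum_is_if_i\|\leq2$ for all signs $s_i$. Then \eqref{eq:groth} gives
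\[
\|G_{x,y}\|_2^2=\sum_{i,j}\langle f_i,f_j\rangle\,\re\big[(Y_iy)^\dag Y_jy\big]\leq8.
\]
Now apply Lemma~\ref{lem:slice}.
\end{proof}

Such matrices can have large norm. Take real symmetric $d\times d$ matrices $Y_1,\ldots,Y_d$ with $\tr Y_i^2=\Omega(d)$ and $\|\sum_ia_iY_i\|\leq\|a\|$ for all $a\in\bbR^d$. Suitably scaled independent Gaussian matrices have these properties with high probability. Then $M=d^{-1/2}\sum_iY_i\ot Y_i$ satisfies \eqref{eq:factor}. Testing on the maximally entangled vector shows that $\|M\|=\|M^\Gamma\|=\Omega(\sqrt d)$. So for the class \eqref{eq:factor}, the bound \eqref{eq:jwx} guarantees nothing below level $d$.

\section{Algorithm for estimating $h_{\Sep}$}\label{sec:main}

Fix the positive semidefinite matrix and the linear map
\[
V:=\tfrac12\big(M^2+(M^\Gamma)^2\big),\qquad\mathcal V(X):=\hat V(X)^T.
\]
For every state $\alpha$ we have $\mathcal V(\alpha)\leq\sigma^2I$. We penalize a symmetric extension to the extent that it violates an operator-valued form of this inequality. For an integer $k$ and numbers $\theta,s>0$, consider the SDP
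\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\tr[M\rho_{AB_1}]-\frac\theta2\Big(\frac{\tr S}{s}+s\Big)\\
\text{subject to}\quad&\rho\text{ a symmetric state on }AB^k,\quad S\text{ Hermitian on }B^k,\\
&(\mathcal V\ot\id_{B^k})(\rho)\leq I_B\ot S.
\end{aligned}
\end{equation}
The number $s$ is a guess for $\sigma$.

\begin{mybox}
\begin{algorithm}[Estimating $h_{\Sep}(M)$]\label{alg:value}\mbox{}
\begin{description}
\item[Input:] The matrix $M$, an integer $k$ and a weight $\theta>0$.
\item[Output:] A number $\val$ and a symmetric state $\rho$ on $AB^k$.
\end{description}
\begin{enumerate}
\item Solve \eqref{eq:sdp} for each $s=2^{-j}\|M\|_2$ with $0\leq j\leq\lceil\log_2d\rceil$.
\item Output the largest value found and the state $\rho$ that attains it.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:main}
Let $M$ be any Hermitian matrix, let $k$ be a positive multiple of $3$, and set $\theta=17\sqrt{\ln(d_1)/k}$. Algorithm~\ref{alg:value} runs in time $\poly(d_1)\,d_2^{O(k)}$, and
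\[
h_{\Sep}(M)\geq\val\geq h_{\Sep}(M)-19\,\sigma(M)\sqrt{\ln(d_1)/k}.
\]
Moreover there is a separable state $\tau$ with $\tau_A=\rho_A$ and $\tr[M\tau]\geq\val$.
\end{thm}

We describe the consequences first and give the proof in Section~\ref{sec:proof}.

\subsection{Consequences of Theorem~\ref{thm:main}}

\subsubsection{Nets and decompositions that are not given}

Combining the theorem with Theorem~\ref{thm:nets} and with Lemma~\ref{lem:factor} gives the following, for $0<\eps\leq1$.

\begin{cor}\label{cor:nets}
Given only the matrix $M$, one can estimate $h_{\Sep}(M)$ and $r(M)$ to additive error $\eps\,\mu(M)$ in time $\exp(O(\eps^{-2}\log^3d))$.
\end{cor}

\begin{cor}\label{cor:factor}
If $M$ admits a decomposition \eqref{eq:factor}, then given only $M$ one can estimate $h_{\Sep}(M)$ and $r(M)$ to additive error $\eps$ in time $\exp(O(\eps^{-2}\log d_1\log d_2))$.
\end{cor}

These results also cover maps $T:\mathcal A\ra\mathcal B$ between real Banach spaces, provided $\mathcal A^*$ and $\mathcal B$ are presented as spaces of Hermitian matrices with the operator norm. In that case $T\in\mathcal A^*\ot\mathcal B$ is a matrix $M$ with $\|T\|=r(M)$, and any net for the image of the unit ball of $\mathcal A$ covers $\cK(M)$.

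\subsubsection{Spiked tensors with arbitrary noise}

The injective norm of $W\in(\bbR^d)^{\ot q}$ is the maximum of $\langle W,x_1\ot\cdots\ot x_q\rangle$ over real unit vectors.

\begin{cor}\label{cor:spike}
There is a constant $C$ such that the following holds for $q\in\{3,4\}$ and $C\ln d\leq k\leq d$. Let $T=\lambda v^{\ot q}+W$, where $v\in\bbR^d$ is a unit vector, $W$ has injective norm at most one, and
\[
\lambda\geq C\,(d\ln(d)/k)^{(q-2)/4}.
\]
Given $T$, one can find in time $d^{O(k)}$ a unit vector $u$ with $\langle u,v\rangle^2\geq0.98$.
\end{cor}

\begin{proof}
We may assume that $3$ divides $k$. Symmetrize $T$, which does not increase the injective norm of $W$. Put $P=vv^T$. We construct a real symmetric matrix $M=M^\Gamma=a\,P\ot P+R$.

For $q=4$, view $T$ as a $d^2\times d^2$ matrix, so that $a=\lambda$ and $R=W$. For $q=3$, let $T_c,W_c$ be the matrix slices and take $M=\sum_cT_c\ot T_c$. Then $a=\lambda^2$ and
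\[
R=\lambda(P\ot W_v+W_v\ot P)+\sum_cW_c\ot W_c,\qquad W_v=\sum_cv_cW_c.
\]
Here $\|W_v\|\leq1$, and by Cauchy--Schwarz $\sum_cW_c\ot W_c$ has injective norm at most one as a tensor of order four.

Contracting such a tensor with two real unit vectors leaves a $d\times d$ matrix of norm at most one, whose Hilbert--Schmidt norm is at most $\sqrt d$. Allowing a vector to be complex costs a factor $\sqrt2$. So in both cases
\[
r(R)\leq4+2\sqrt a,\qquad\sigma(M)\leq a+2\sqrt a+2\sqrt d,\qquad a\geq C\sqrt{d\ln(d)/k}\geq C.
\]
Let $\rho$ and $\tau$ be as in Theorem~\ref{thm:main}. Since $h_{\Sep}(M)\geq a-r(R)$,
\[
a\,v^T\rho_Av\geq\tr[M\tau]-r(R)\geq a-2r(R)-19\,\sigma(M)\sqrt{\ln(d)/k}\geq0.99\,a
\]
for large enough $C$. All eigenvalues of the real density matrix $\re\rho_A$ other than the largest are then at most $0.01$. Its leading eigenvector $u$ satisfies $0.99\leq\langle u,v\rangle^2+0.01$.
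\end{proof}

\subsubsection{The exponent two}\label{sec:exponent}

Suppose that for some $p>2$ one could estimate $h_{\Sep}(M)$ to constant error in quasipolynomial time whenever $r(M)=O(1)$ and $\log N(\delta)=O(\delta^{-p})$ for all $\delta$. Take $q=4$ above and $\lambda=d^c$ with $1/p<c<1/2$. Let $M$ be either $T/\lambda$ or $W/\lambda$.

Then $\cK(M)$ lies in the sum of a segment of length one and $\cK(W/\lambda)$. The latter set has radius at most $4/\lambda$. At scales $\delta=O(1/\lambda)$, Theorem~\ref{thm:nets} bounds the logarithm of its covering number by $O(d\log^3(d)/(\lambda\delta)^2)=O(\delta^{-p})$. Both inputs therefore satisfy the hypothesis, and their values are $1-o(1)$ and $o(1)$. We would detect a spike in Gaussian noise polynomially below the conjectured threshold $\lambda\approx\sqrt d$~\cite{KWB19}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

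The matrix inequality in \eqref{eq:sdp} bounds the variance that can be produced by acting on the extension.

\begin{dfn}
For a state $\rho$ on $AR$, with $R$ any finite-dimensional system, let
\[
\nu(\rho)^2:=\max_{\Phi}\ \tr\big[V\,(\id_A\ot\Phi)(\rho)\big],
\]
where $\Phi$ ranges over all channels from $R$ to $B$.
\end{dfn}

Four properties are immediate. The function $\nu$ is continuous. It cannot increase when a channel is applied to $R$. It is the same for $M$ and $M^\Gamma$. Finally, $\nu(\rho)\leq\sigma$ when $\rho$ is separable.

\begin{lem}\label{lem:sdp}
For all $k$ and $\theta$, the output of Algorithm~\ref{alg:value} satisfies
\[
\tr[M\rho_{AB_1}]-\theta\,\nu(\rho)\geq\val\geq h_{\Sep}(M)-1.1\,\theta\sigma.
\]
\end{lem}

\begin{proof}
Put $R=B^k$. Every channel from $R$ to $B$ can be written as $\Phi(X)=(\tr_R[J(I_B\ot X)])^T$, where $J\geq0$ is its transposed Choi matrix and $\tr_BJ=I_R$. For feasible $\rho,S$,
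\[
\tr[V(\id\ot\Phi)(\rho)]=\tr[J\,(\mathcal V\ot\id)(\rho)]\leq\tr[J(I_B\ot S)]=\tr S.
\]
So $\nu(\rho)\leq\sqrt{\tr S}\leq\frac12(\tr S/s+s)$, which gives the first inequality.

For the second, let $\alpha\ot\beta$ attain $h_{\Sep}(M)$. Then $\rho=\alpha\ot\beta^{\ot k}$ and $S=\sigma^2\beta^{\ot k}$ are feasible. Since $\|M\|_2/d\leq\sigma\leq\|M\|_2$, one of the values of $s$ is within a factor $\sqrt2$ of $\sigma$. For that value, $\frac12(\sigma^2/s+s)<1.07\sigma$. The slack allows for solving the SDP to finite precision.
\end{proof}

The next lemma is the main technical step. We first recall the forging channel of \cite{JWX26b}. Let $\omega$ be a state on $ABC$ with $\omega_C>0$. For a matrix $X$ on $C$, put
\begin{equation}\label{eq:forge}
\pi(X):=\big(\tr_C[\omega_{BC}X]\big)^T,\qquad\cT(X):=\int_0^\infty(\omega_C+u)^{-1}X(\omega_C+u)^{-1}\,du,\qquad\Lambda:=\pi\circ\cT.
\end{equation}
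The map $\pi$ is completely positive because its Choi matrix is the transpose of $\omega_{BC}$, and $\tr\pi(X)=\tr[\omega_CX]$. The map $\cT$ is completely positive and self-adjoint, with $\cT(\omega_C)=I$. So $\Lambda$ is a channel from $C$ to $B$, and $\Lambda(\omega_C)=\omega_B^T$. If $\omega_C$ is singular, we restrict $C$ to its support and extend $\Lambda$ arbitrarily to a channel. This affects none of the quantities below.

\begin{lem}[Forging with bounded variance]\label{lem:forge}
Let $\tilde\omega=(\id_A\ot\Lambda)(\omega_{AC})$. Then
\[
\big|\tr[M\omega_{AB}]-\tr[M^\Gamma\tilde\omega]\big|\leq2\,\nu(\omega)\sqrt{I(A:B|C)_\omega},
\]
where $\nu(\omega)$ is computed with $R=BC$.
\end{lem}

\begin{proof}
Both sides are continuous on the states with $\omega_C>0$, so we may assume $\omega>0$. For any matrix $F$ on $AC$,
\begin{equation}\label{eq:transpose}
\tr[M\omega_{BC}F]=\tr[M^\Gamma(\id\ot\pi)(F)],\qquad\tr[M\omega_{BC}MF]=\tr[(M^\Gamma)^2(\id\ot\pi)(F)].
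\end{equation}
To check these, expand each operator into tensor products. On $B$ they reduce to $\tr[b\beta]=\tr[b^T\beta^T]$ and $\tr[b\beta b']=\tr[b^Tb'^T\beta^T]$.

\smallskip
\emph{Step 1: relative entropy as a least-squares problem.} We use the formula of Pusz, Woronowicz and Kosaki (see \cite{Kos86}), which we derive for completeness. For positive definite $P,Q$ and $t>0$, consider
\begin{equation}\label{eq:ls}
m_t(P,Q):=\min_Z\ \tr[(I-Z)P(I-Z)^\dag]+t^{-1}\tr[Z^\dag QZ].
\end{equation}
The minimizer solves $ZP+t^{-1}QZ=P$. Write the spectral decompositions as $P=\sum_jp_jP_j$ and $Q=\sum_iq_iQ_i$. For a real function $f$ set
\[
F_t[f]:=\sum_{i,j}f(tp_j/q_i)\,Q_iP_j.
\]
Then the minimizer is $F_t[f_0]$ with $f_0(x)=x/(1+x)$. It is $O(t)$ as $t\ra0$ and $I+O(1/t)$ as $t\ra\infty$. A dot will denote $t\,d/dt$, so that $\dot F_t[f_0]=F_t[g]$ with $g(x)=x/(1+x)^2$.

Substitution gives $m_t=\sum_{i,j}\tr[Q_iP_j]\,p_j/(1+tp_j/q_i)$. Since $\int_0^\infty(\frac1{1+t}-\frac1{1+ct})\frac{dt}t=\ln c$,
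\begin{equation}\label{eq:kosaki}
D(P\|Q):=\tr[P(\ln P-\ln Q)]=\int_0^\infty\Big(\frac{\tr P}{1+t}-m_t(P,Q)\Big)\frac{dt}t.
\end{equation}
We also have $F_t[f]F_t[f]^\dag=\sum_jf(tp_jQ^{-1})P_jf(tp_jQ^{-1})$. Inserting $P$ between the two factors multiplies the $j$th term by $p_j$. Substituting $u=tp_j$ in that term gives, whenever the integrals converge,
\begin{align}
\int_0^\infty F_t[f]\,P\,F_t[f]^\dag\,\frac{dt}t&=\int_0^\infty f(uQ^{-1})\,P\,f(uQ^{-1})\,\frac{du}u,\label{eq:scale1}\\
\int_0^\infty F_t[f]\,F_t[f]^\dag\,\frac{dt}{t^2}&=\int_0^\infty f(uQ^{-1})\,P\,f(uQ^{-1})\,\frac{du}{u^2}.\label{eq:scale2}
\end{align}
The right-hand sides are completely positive maps applied to $P$, and these maps act only on the systems on which $Q$ acts nontrivially.

Let $Y=Y_t$ be the minimizer for $(P,Q)=(\omega,I_A\ot\omega_{BC})$. Let $Z=Z_t$ be the minimizer for $(\omega_{AC},I_A\ot\omega_C)$, extended by the identity on $B$. Put $E=Y-Z$ and
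\[
\langle U,U'\rangle_t:=\tr[U^\dag U'\omega]+t^{-1}\tr[U^\dag\omega_{BC}U'].
\]
The objective of the first problem, evaluated at $Z$, equals the minimum of the second. It exceeds its own minimum by $\langle E,E\rangle_t$. Since $I(A:B|C)=D(\omega\|I_A\ot\omega_{BC})-D(\omega_{AC}\|I_A\ot\omega_C)$, Eq.~\eqref{eq:kosaki} yields
\begin{equation}\label{eq:cmi}
I(A:B|C)=\int_0^\infty\langle E,E\rangle_t\,\frac{dt}t.
\end{equation}

\smallskip
\emph{Step 2: an exact formula for the error.} The equation for $Y$ says that $\langle U,Y\rangle_t=\tr[U^\dag\omega]$ for every $U$. Taking $U=M\dot Z$,
\begin{equation}\label{eq:pair}
\langle M\dot Z,E\rangle_t=\tr[\dot Z^\dag M(I-Z)\omega]-t^{-1}\tr[M\omega_{BC}Z\dot Z^\dag].
\end{equation}
Define
\[
a(t):=\tr[(I-Z)^\dag M(I-Z)\omega],\qquad b(t):=\tr[M\omega_{BC}ZZ^\dag].
\]
By \eqref{eq:transpose}, the functional $F\mapsto\tr[M\omega_{BC}F]$ is real on Hermitian matrices on $AC$. Hence twice the real part of \eqref{eq:pair} is $-\dot a-\dot b/t$. Now $a(0)=\tr[M\omega_{AB}]$ and $a(\infty)=0$, while $b$ is bounded and is $O(t^2)$ near zero. Integrating by parts, and then using \eqref{eq:scale2} with $f=f_0$ and \eqref{eq:transpose},
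\[
\int_0^\infty\dot b\,\frac{dt}{t^2}=\int_0^\infty b\,\frac{dt}{t^2}=\tr[M\omega_{BC}\,(\id\ot\cT)(\omega_{AC})]=\tr[M^\Gamma\tilde\omega].
\]
The error $\Delta:=\tr[M\omega_{AB}]-\tr[M^\Gamma\tilde\omega]$ therefore equals $2\re\int_0^\infty\langle M\dot Z,E\rangle_t\,dt/t$.

Applying Cauchy--Schwarz at this point would produce the matrix $\dot Z\omega\dot Z^\dag$. It involves an operation on $A$, so $\nu$ does not control it. However, $2\re\tr[\dot E^\dag ME\omega]$ is $t\,d/dt$ of $\tr[E^\dag ME\omega]$, which vanishes at $t=0$ and $t=\infty$. We may thus replace $\dot Z$ by $\dot Y=\dot Z+\dot E$ in the first half of the inner product:
\begin{equation}\label{eq:exact}
\Delta=2\re\int_0^\infty\Big(\tr[(M\dot Y)^\dag E\,\omega]+t^{-1}\tr[(M\dot Z)^\dag\omega_{BC}E]\Big)\frac{dt}t.
\end{equation}

\smallskip
\emph{Step 3: both variances come from channels.} By \eqref{eq:cmi}, \eqref{eq:exact} and Cauchy--Schwarz, $|\Delta|\leq2\sqrt{(w_1+w_2)\,I(A:B|C)}$, where
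\[
w_1=\int_0^\infty\tr[M^2\,\dot Y\omega\dot Y^\dag]\,\frac{dt}t,\qquad w_2=\int_0^\infty\tr[M\omega_{BC}M\,\dot Z\dot Z^\dag]\,\frac{dt}{t^2}.
\]
Define completely positive maps on $BC$ and on $C$ by
\[
\Theta_1(X)=\int_0^\infty g(u\omega_{BC}^{-1})\,X\,g(u\omega_{BC}^{-1})\,\frac{du}u,\qquad\Theta_2(X)=\int_0^\infty g(u\omega_C^{-1})\,X\,g(u\omega_C^{-1})\,\frac{du}{u^2}.
\]
Eqs.~\eqref{eq:scale1}, \eqref{eq:scale2} and \eqref{eq:transpose} give
\[
w_1=\tr\big[M^2\,(\id\ot(\tr_C\circ\,\Theta_1))(\omega)\big],\qquad w_2=\tr\big[(M^\Gamma)^2\,(\id\ot(\pi\circ\Theta_2))(\omega_{AC})\big].
\]
We have $\int_0^\infty g(x)^2\,dx/x=1/6$ and $\int_0^\infty g(x)^2\,dx/x^2=1/3$. Together with $\tr\pi(X)=\tr[\omega_CX]$, this shows that $6\tr_C\circ\,\Theta_1$ and $3\,\pi\circ\Theta_2$ are channels with output $B$. Both $M^2$ and $(M^\Gamma)^2$ are at most $2V$, so $w_1+w_2\leq2(\frac16+\frac13)\nu(\omega)^2=\nu(\omega)^2$.
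\end{proof}

Since channels cannot increase $\nu$, the doubling argument of \cite{JWX26b} now gives a de Finetti theorem.

\begin{thm}\label{thm:definetti}
Let $\rho$ be a symmetric state on $AB^k$, with $k$ a positive multiple of $3$. There is a measure-and-prepare channel $\cE$ from $B^k$ to $B$ such that $\cE(\rho_{B^k})=\rho_{B_1}$ and
\[
\big|\tr[M\rho_{AB_1}]-\tr[M(\id_A\ot\cE)(\rho)]\big|\leq17\,\nu(\rho)\sqrt{\ln(d_1)/k}.
\]
\end{thm}

\begin{proof}
Write $k=3m$. For $0\leq\ell<m$, let $\Lambda_\ell$ be the channel \eqref{eq:forge} from $B^\ell$ to $B^{2m}$ built from the marginal of $\rho$ on $2m+\ell$ copies of $B$. By \eqref{eq:forge}, keeping any one of its outputs gives the forging channel built from the marginal on $1+\ell$ copies.

Split $B^k$ into three groups of $m$ systems. In each group choose $\ell$ uniformly, apply $\Lambda_\ell$ to the first $\ell$ systems, and discard the others. Then permute all $6m$ outputs at random. The result is a symmetric state $\rho'$ on $AB^{2k}$, with $\rho'_{B_1}=\rho_{B_1}^T$ and $\nu(\rho')\leq\nu(\rho)$. Lemma~\ref{lem:forge} and \eqref{eq:chain} give
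\[
\big|\tr[M\rho_{AB_1}]-\tr[M^\Gamma\rho'_{AB_1}]\big|\leq2\,\nu(\rho)\sqrt{2\ln(d_1)/m}.
\]
Repeat with $\rho'$ and $M^\Gamma$, and so on. The errors sum to at most
\[
\frac{2\sqrt6}{1-2^{-1/2}}\,\nu(\rho)\sqrt{\ln(d_1)/k}\leq17\,\nu(\rho)\sqrt{\ln(d_1)/k}.
\]

Let $\cE_j$ perform $2j$ rounds and keep the first output. The transposes cancel, so $\cE_j$ satisfies both the marginal condition and the error bound. Its Choi state has a symmetric extension to $4^jk$ copies of the output. Any limit point $\cE$ of the $\cE_j$ therefore has a Choi state with extensions of every order. Such a state is separable~\cite{DPS04}, so $\cE$ is measure-and-prepare~\cite{HSR03}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:definetti} to the output $\rho$, and put $\tau=(\id\ot\cE)(\rho)$. This state is separable and $\tau_A=\rho_A$. By Lemma~\ref{lem:sdp},
\[
h_{\Sep}(M)\geq\tr[M\tau]\geq\tr[M\rho_{AB_1}]-\theta\nu(\rho)\geq\val\geq h_{\Sep}(M)-1.1\,\theta\sigma.
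\]
Each SDP has size $\poly(d_1)\,d_2^{O(k)}$. It is strictly feasible, with $\rho$ maximally mixed and $S$ a large multiple of $I$. Since $\mathcal V$ is completely positive, every feasible $S$ is positive semidefinite, so the objective bounds $S$ on the near-optimal set. Standard methods therefore solve the SDP in time polynomial in its size.
\end{proof}

\section{Algorithm for finding a product state}\label{sec:round}

The measurement in Theorem~\ref{thm:definetti} is a limit of channels on growing spaces, and we do not know how to compute it. We show that its existence is enough for rounding. If $\rho_{B_1}$ is not already a good choice of $\beta$, then this measurement reveals a correlation between two large blocks of copies of $B$. Some such correlation can be found efficiently, and we condition on it. Conditioning with an entropy potential is familiar from \cite{BRS11,BH13}, and \cite{BR26} uses it nonconstructively on spare blocks.

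Write $H(\beta):=\tr_B[M(I\ot\beta)]$. For a symmetric state $\rho$ and two disjoint blocks $X,X'$ of $L$ copies of $B$, let
\[
\Cov(a,b):=\tr[(a\ot b)(\rho_{XX'}-\rho_X\ot\rho_{X'})],\qquad\kappa(\rho):=\max_{a,b}\Cov(a,b),
\]
where $a,b$ range over Hermitian matrices of norm at most one.

Naor, Regev and Vidick~\cite{NRV14} give a polynomial-time algorithm that, for any bilinear form on complex matrices, finds two unitaries attaining a constant fraction of its largest absolute value on pairs of unitaries. Taking Hermitian or anti-Hermitian parts and adjusting a sign, we obtain Hermitian contractions $a,b$ with $\Cov(a,b)\geq c_0\kappa(\rho)$, for an absolute constant $c_0>0$.

Given $0<\eps\leq1$, set
\[
\eta=\frac\eps{10},\quad k=3\Big\lceil\frac{97\ln d_1}{\eta^2}\Big\rceil,\quad n=\Big\lceil\frac{8\ln^3(2d_1)}{\eta^6}\Big\rceil,\quad L=nk,\quad T=\Big\lceil\frac{2L\ln d_2}{c_0^2\eta^4}\Big\rceil.
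\]

\begin{mybox}
\begin{algorithm}[Finding a product state]\label{alg:round}\mbox{}
\begin{description}
\item[Input:] The matrix $M$ and $0<\eps\leq1$.
\item[Output:] States $\alpha\in\cD_{d_1}$ and $\beta\in\cD_{d_2}$.
\end{description}
\begin{enumerate}
\item Run Algorithm~\ref{alg:value} with $(T+1)L$ copies and $\theta=\eta$. Call its state $\rho^{(1)}$, and divide the copies into blocks $X_0,\ldots,X_T$ of size $L$.
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Let $\beta_t$ be the marginal of $\rho^{(t)}$ on one copy of $B$. Let $\alpha_t$ project onto a leading eigenvector of $H(\beta_t)$.
\item Find Hermitian contractions $a_t$ on $X_0$ and $b_t$ on $X_t$ with $\Cov(a_t,b_t)\geq c_0\kappa(\rho^{(t)})$.
\item Simulate the measurement $\{(I\pm b_t)/2\}$ on $X_t$ and discard $X_t$. Let $\rho^{(t+1)}$ be the state conditioned on the sampled outcome.
\end{enumerate}
\item Output the pair $(\alpha_t,\beta_t)$ of largest value.
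\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:round}
For every Hermitian $M$, Algorithm~\ref{alg:round} runs in time $\exp(O(\eps^{-20}\log^{10}d))$, and its output satisfies
\[
\E\tr[M(\alpha\ot\beta)]\geq h_{\Sep}(M)-\eps\,\sigma(M).
\]
\end{thm}

We have not optimized the exponents. By Theorem~\ref{thm:nets}, error $\eps\mu(M)$ costs only further powers of $\log d$. The proof rests on one lemma.

\begin{lem}\label{lem:round}
If $\rho$ is a symmetric state on $A$ and at least $2L$ copies of $B$, then
\[
\lambda_{\max}(H(\rho_{B_1}))\geq\tr[M\rho_{AB_1}]-\eta\,\nu(\rho)-4r\big(\eta+\sqrt{\kappa(\rho)}\big).
\]
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:definetti} to $\rho_{AB^k}$. Its channel measures $B^k$, obtains one of finitely many outcomes $z$, and prepares a state $\beta_z$. Put $H_z=H(\beta_z)$. Then $\|H_z\|\leq r$ and $\E H_z=H(\rho_{B_1})$.

Perform this measurement on each of the $2n$ groups of $k$ systems in $XX'$. The outcomes $z_1,\ldots,z_{2n}$ are exchangeable. Let
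\[
G=\frac1n\sum_{i=1}^nH_{z_i},\qquad G'=\frac1n\sum_{i=1}^nH_{z_{n+i}}.
\]
Let $\alpha_{\mathbf z}$ be the state of $A$ given the outcomes. Since $17\sqrt{\ln(d_1)/k}\leq\eta$,
\begin{equation}\label{eq:r1}
\tr[M\rho_{AB_1}]-\eta\,\nu(\rho)\leq\E\tr[\alpha_{\mathbf z}G]\leq\E\lambda_{\max}(G).
\end{equation}

Set $\ell=\ln(2d_1)/(\eta r)$ and $\gamma=e^{\ell G}/\tr e^{\ell G}$, and define $\gamma'$ from $G'$ in the same way. The entropy of $\gamma$ is at most $\ln d_1$, so
\begin{equation}\label{eq:r2}
\lambda_{\max}(G)\leq\tr[\gamma G]+\eta r.
\end{equation}
Swapping $z_i$ with $z_{n+i}$ for a random set of indices $i$ does not change the distribution. So \eqref{eq:khin} gives $\ell\,\E\|G-G'\|\leq2\ell r\sqrt{2\ln(2d_1)/n}\leq\eta^2$.

The matrices $\xi=\sqrt\gamma$ and $\xi'=\sqrt{\gamma'}$ are unit vectors in the real Hilbert space of Hermitian matrices. The relative entropy dominates the R\'enyi divergence of order $1/2$, so
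\[
2(1-\langle\xi,\xi'\rangle)\leq-2\ln\langle\xi,\xi'\rangle\leq D(\gamma\|\gamma')\leq2\ell\|G-G'\|.
\]
Hence $\E\langle\xi,\xi'\rangle\geq1-\eta^2$.

On the other hand, a sign-valued function of the outcomes on $X$ and one of the outcomes on $X'$ have covariance at most $\kappa=\kappa(\rho)$. Apply \eqref{eq:groth} to the joint distribution of the two lists of outcomes minus the product of its marginals. This gives $\E\langle\xi,\xi'\rangle-\|\E\xi\|_2^2\leq2\kappa$.

Let $\gamma''$ be an independent copy of $\gamma$, with square root $\xi''$. Then $\E\|\xi-\xi''\|_2^2=2-2\|\E\xi\|_2^2\leq2\eta^2+4\kappa$. Using $\|\gamma-\gamma''\|_1\leq2\|\xi-\xi''\|_2$ and independence,
\[
\E\tr[\gamma G]\leq\E\tr[\gamma''G]+2r\sqrt{2\eta^2+4\kappa}\leq\lambda_{\max}(\E G)+3\eta r+4r\sqrt\kappa.
\]
Since $\E G=H(\rho_{B_1})$, combining this with \eqref{eq:r1} and \eqref{eq:r2} proves the lemma.
\end{proof}

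\begin{proof}[Proof of Theorem~\ref{thm:round}]
Each $\rho^{(t)}$ is symmetric on the remaining copies. In step $t$, the expected entropy of $X_0$ falls by the mutual information between $X_0$ and the outcome. By Pinsker's inequality this is at least $\frac12\Cov(a_t,b_t)^2$. The initial entropy is at most $L\ln d_2$, so for some $t$,
\[
\E\kappa(\rho^{(t)})^2\leq\frac{2L\ln d_2}{c_0^2T}\leq\eta^4.
\]
Fix this $t$. Averaging over the outcomes returns the original marginal on $A$ and one copy of $B$. Also $\E\nu(\rho^{(t)})^2\leq\nu(\rho^{(1)})^2$, because performing the measurements and then applying the best channel for the observed outcomes is itself a channel. Lemma~\ref{lem:round}, Jensen's inequality and Lemma~\ref{lem:sdp} give
\[
\E\tr[M(\alpha_t\ot\beta_t)]\geq\tr[M\rho^{(1)}_{AB_1}]-\eta\,\nu(\rho^{(1)})-8\eta r\geq h_{\Sep}(M)-10\,\eta\sigma.
\]
The number of copies is $(T+1)L=O(\eps^{-20}\log^9d)$, and every step takes time polynomial in the total dimension.
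\end{proof}

\appendix
\section{Small variance gives small nets}\label{app:nets}

Here we prove the converse half of Theorem~\ref{thm:nets}. For an ensemble of product states, the forging channel is a measurement that guesses the state from a few copies. We apply Maurey's method to these guesses.

\begin{proof}[Proof of Theorem~\ref{thm:nets}, part 2]
For $\delta\geq\sigma$ we have $N(\delta)=1$. Let $\delta<\sigma$, and let $Y_i=\hat M(\alpha_i)$ for $1\leq i\leq n$ have pairwise distances in $(\delta,4\delta]$. We claim that
\begin{equation}\label{eq:local}
\ln n=O(\sigma^2\delta^{-2}\log^3d).
\end{equation}
Choosing a maximal separated set in each ball of a $2\delta$-cover then bounds $\ln N(\delta)-\ln N(2\delta)$ by the same quantity. Summing over the scales $\delta,2\delta,4\delta,\ldots$ below $\sigma$ proves the theorem.

Put $k=\lceil512\,\sigma^2\ln(2d_2)/\delta^2\rceil$. For $0\leq\ell<k$, let $\cT_\ell$ be the map $\cT$ of \eqref{eq:forge} for the state $\frac1n\sum_i\alpha_i^{\ot\ell}$. The matrices $E^\ell_j=\frac1n\cT_\ell(\alpha_j^{\ot\ell})$ form a measurement on the support of this state. Define
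\[
p(j|i)=\frac1k\sum_{\ell<k}\tr[E_j^\ell\alpha_i^{\ot\ell}],\qquad w(j)=\frac1k\sum_{\ell<k}\tr E_j^\ell,\qquad\bar Y_i=\sum_jp(j|i)Y_j.
\]
Then $p(j|i)\leq w(j)$ and $\sum_jw(j)\leq d_1^k$.

Let $U=\mathrm{diag}(1,-1)$. Choose states $\beta_i$ on $B'=B\ot\bbC^2$ with
\[
\tr[\beta_i((Y_i-\bar Y_i)\ot U)]=\|Y_i-\bar Y_i\|.
\]
Apply Lemma~\ref{lem:forge} to the matrix $M\ot U$ and the state $\frac1n\sum_i\beta_i\ot\alpha_i^{\ot(\ell+1)}$, with the parties exchanged. Thus $B'$ is left untouched, one copy of $A$ is forged, and the other $\ell$ copies form $C$. Neither adding $U$ nor exchanging the parties changes $\sigma$, and the state is separable, so $\nu\leq\sigma$. The forging channel is $X\mapsto\sum_j\tr[E_j^\ell X]\alpha_j^T$. Averaging over $\ell$ and using \eqref{eq:chain} with $\dim B'=2d_2$,
\[
\frac1n\sum_i\|Y_i-\bar Y_i\|\leq2\sigma\sqrt{2\ln(2d_2)/k}\leq\delta/8.
\]
So $\|Y_i-\bar Y_i\|\leq\delta/4$ for at least $n/2$ indices $i$.

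Fix such an $i$. Draw $m=\lceil2^{13}\ln(2d_2)\rceil$ independent samples $j$ from $p(\cdot|i)$, and average the matrices $Y_j$. Each $Y_j$ is within $4\delta$ of $Y_i$. By symmetrization and \eqref{eq:khin}, the expected distance of the average from $\bar Y_i$ is at most $8\delta\sqrt{2\ln(2d_2)/m}\leq\delta/8$.

Let $\mathcal G_i\subseteq\{1,\ldots,n\}^m$ be the set of samples whose average is within $\delta/2$ of $Y_i$. By Markov's inequality it has probability at least $1/2$, so its mass under the product measure $w^{\ot m}$ is at least $1/2$. The sets $\mathcal G_i$ are disjoint, and the total mass of $w^{\ot m}$ is at most $d_1^{km}$. Hence $n/4\leq d_1^{km}$, which is \eqref{eq:local}.
\end{proof}

\end{document}
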